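# A Helly-Type Theorem for Generalized Order Tensor Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the solvability of a generalized order tensor complementarity problem of order $N\ge2$ and dimension $I\ge2$ is determined by its small subproblems. The indicator function of the solution set is shown to be an integer combination of those of subproblems with $O(I\log N)$ constraints, however many tensors there are. If all representative tensors are $\mathbb R_0$ tensors, a formula of the same kind holds for the degree. The problem is then solvable for all constant terms as soon as its small subproblems share a nonzero degree. The optimal number of constraints to be added to a representative in this criterion is $(I-1)(\log_2N+\log_2\log_2N+O(1))$, and it is $I-2$ or $I-1$ in the linear case. In contrast, if $N\ge10$ or $I\ge48$, solvability of all subproblems up to any fixed size does not suffice.

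**AMS subject classifications:** 90C33, 15A69, 52A35, 47H11

**Key words:** Generalized order tensor complementarity problems, representative tensors, degree theory, Helly number, inclusion–exclusion.

## 1. Introduction

In the vertical linear complementarity problem of Cottle and Dantzig [3], each variable is complementary to a whole block of constraints. Gowda and Sznajder [8] developed a degree theory for this problem. Tensor complementarity problems replace the linear functions by homogeneous polynomials and arise, for instance, from multiplayer games [9]. Their degree was studied by Gowda [7]. Che, Qi and Wei [2] combined the two models in the generalized order tensor complementarity problem (GOTCP). Sufficient conditions for existence and uniqueness have since been found for related vertical and horizontal tensor problems [10, 13, 17].

A basic method in this subject is to pass to *representatives*, the square problems obtained by keeping one constraint in each block [2, 3, 8, 15]. A family of tensors is of type $\mathbb R_0$, $\mathbb P$ or $\mathbb E$ whenever all its representatives belong to the corresponding class [2, Section 4]. The method fails for solvability itself: every representative may be a $\mathbb Q$ tensor while the family is not of type $\mathbb Q$ [2, Example 4.2]. The existence criterion in [2, Remark 4.3] avoids this by requiring one positive vector that regularizes all representatives at once.

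This leaves a natural question. Can solvability be certified by subproblems whose size does not depend on the number $K$ of tensors, and if so, how large must they be?

Define the *excess* of a subproblem as its number of constraints minus the dimension $I$, so that representatives have excess zero. For order $N\ge2$ and dimension $I\ge2$ we prove the following.

1. Suppose that all representatives are $\mathbb R_0$ tensors. The GOTCP-degree is then an integer combination, with coefficients summing to one, of the degrees of subproblems of excess at most $(I-1)(\log_2N+\log_2\log_2N+7)$. If these subproblems share a nonzero degree, the family is of type $\mathbb Q$ (Theorem 3.2 and Corollary 3.1).
2. The least excess $h(N,I)$ for which this criterion is valid satisfies
$$-10\le \frac{h(N,I)}{I-1}-\log_2N-\log_2\log_2N\le7,$$
and $h(2,I)\in\{I-2,I-1\}$ (Theorem 5.1).
3. If $N\ge10$ or $I\ge48$, no bound on the excess is sufficient when the subproblems are only known to be of type $\mathbb Q$, or only known to have nonzero degrees (Theorem 6.1).

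Behind the first result is an identity for solution sets which needs no regularity assumption (Theorem 3.1). The same method gives criteria for uniqueness and stability, and it covers the extended and polynomial problems proposed in [2, Section 6]. To our knowledge, statements 1–3 are new even for $N=2$.

Short inclusion–exclusion formulas are known for unions of half-spaces and balls [5, 12]. We use the interpolation argument for set systems of bounded VC-dimension [14], Warren's bound on sign patterns [16], and balanced Gray codes [1]. Families in which every subproblem has exactly one solution have been studied as unique sink orientations of grids [6]. Our existence results do not assume uniqueness.

Section 2 fixes the notation. Section 3 contains the existence results, and Section 4 treats uniqueness and stability. Section 5 proves sharpness. Section 6 concerns the $\mathbb Q$ property, and Section 7 lists the questions that remain.

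## 2. Preliminaries

Throughout, $N\ge2$ and $I\ge2$. Logarithms have base two, $\wedge$ denotes the componentwise minimum, and $\mathbf 1[\cdot]$ is the indicator of a condition. For an integer $M\ge2$ put
$$\lambda(M)=\log M+\log\log M+7.$$

### 2.1. Formulation of the problem

Let $\widehat{\mathcal A}=\{\mathcal A_1,\dots,\mathcal A_K\}$ consist of real tensors of order $N$ and dimension $I$, and let $\widehat{\mathbf q}=\{\mathbf q_1,\dots,\mathbf q_K\}$ consist of vectors in $\mathbb R^I$. The problem $\mathrm{GOTCP}(\widehat{\mathcal A},\widehat{\mathbf q})$ is the equation
$$\mathbf x\wedge(\mathcal A_1\mathbf x^{N-1}+\mathbf q_1)\wedge\cdots\wedge(\mathcal A_K\mathbf x^{N-1}+\mathbf q_K)=\mathbf 0 .$$
The components of $\mathcal A_k\mathbf x^{N-1}$ are arbitrary forms of degree $N-1$. The family is of *type* $\mathbb Q$ if the equation is solvable for every $\widehat{\mathbf q}$. It is of *type* $\mathbb R_0$ if $\mathbf 0$ is the only solution for $\widehat{\mathbf q}=\mathbf 0$.

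We use a slightly more general notation. Let $J=J_1\cup\dots\cup J_I$ be a finite set of *constraints*, partitioned into nonempty *rows*. Each $j\in J$ carries a polynomial $f_j$ of degree at most $N-1$. Fix further polynomials $g_1,\dots,g_I$ and consider
$$g_i(\mathbf x)\wedge\min_{j\in J_i}f_j(\mathbf x)=0,\qquad i=1,\dots,I. \tag{2.1}$$
The GOTCP is the case $g_i=x_i$ and $f_{(k,i)}=(\mathcal A_k\mathbf x^{N-1}+\mathbf q_k)_i$. The two extended GOTCPs and the generalized order polynomial problem of [2] also have the form (2.1).

### 2.2. Subproblems

**Definition 2.1.** A *subproblem* is a set $S\subseteq J$ such that every $S_i=S\cap J_i$ is nonempty. Its *excess* is $e(S)=|S|-I$. A *representative* is a subproblem of excess zero. We put
$$F_S(\mathbf x)_i=g_i(\mathbf x)\wedge\min_{j\in S_i}f_j(\mathbf x),\qquad \mathrm{SOL}(S)=F_S^{-1}(\mathbf 0).$$

A solution of a subproblem also solves some representative: choose a minimizing constraint in each row.

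We say that $\widehat{\mathcal A}$ has the $\mathbb R_0$ *property* if all its representatives are of type $\mathbb R_0$. Every subproblem $S$ is then of type $\mathbb R_0$. Its degree $d(S)$ is the Brouwer degree of $F_S$, taken with $\widehat{\mathbf q}=\mathbf 0$, on any bounded open neighborhood of the origin. Thus $d(J)$ is the GOTCP-degree of [2].

For any constant terms, $d(S)$ is also the degree of the corresponding map on a bounded open set containing all its zeros. In particular, $d(S)\ne0$ implies that $S$ is of type $\mathbb Q$ [2, Theorem 3.1 and its proof].

Our examples have rows of different lengths. Repeating constraints turns them into families of $K$ tensors, as in [2, Section 2.2]. This preserves all the properties we claim, because each homogeneous subproblem of the padded family has the same map as an original subproblem of no larger excess.

### 2.3. Basic tools

We use the standard properties of the degree [11], and write $\operatorname{ind}(H,\mathbf y)$ for the index of an isolated zero. Two continuous maps whose components have the same signs at every point have the same zeros and degrees, by the straight-line homotopy.

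We also need two published results.

**Proposition 2.1** (Warren [16]). *If $k\ge n\ge1$ and $m\ge1$, then $k$ polynomials of degree at most $m$ on $\mathbb R^n$ take at most $(4\mathrm e\,mk/n)^n$ sign vectors in $\{-1,1\}^k$.*

**Proposition 2.2** (balanced Gray codes [1]). *For $r\ge2$, the subsets of an $r$-element set can be ordered cyclically so that each step adds or removes one element, and the numbers of steps involving any two elements differ by at most two.*

## 3. Existence results

For $T,V\subseteq J$ put $\chi_T(V)=\mathbf 1[T\cap V=\emptyset]$. A family $\mathscr V$ of subsets of $J$ *shatters* $T$ if every subset of $T$ has the form $T\cap V$ with $V\in\mathscr V$. The following lemma is the interpolation argument of [14].

**Lemma 3.1.** *Suppose that $\emptyset\in\mathscr V$ and that $\mathscr V$ shatters no set with more than $h$ elements. There are integers $c_T$, $|T|\le h$, with sum one such that*
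$$\chi_J(V)=\sum_Tc_T\,\chi_{R\cup T}(V)\qquad\text{for all }V\in\mathscr V,\ R\subseteq J.$$

*Proof.* If $|T|>h$, some $W\subseteq T$ is not of the form $T\cap V$. Hence
$$\chi_{T\setminus W}\prod_{j\in W}(1-\chi_{\{j\}})=0\quad\text{on }\mathscr V.$$
Expanding the product writes $\chi_T$ as an integer combination of the $\chi_{T'}$ with $T'\subsetneq T$. By induction, $\chi_J=\sum_{|T|\le h}c_T\chi_T$ on $\mathscr V$. Evaluation at $\emptyset$ gives $\sum c_T=1$. Finally, multiply the identity by $\chi_R$. $\square$

Let $X\subseteq\mathbb R^I$ be an affine subspace of dimension $n\in\{I-1,I\}$. For $\mathbf x\in X$ define a function on subproblems by
$$\zeta_{\mathbf x}(S)=\prod_{i\le n}\mathbf 1[F_S(\mathbf x)_i=0]\ \prod_{i>n}\mathbf 1[F_S(\mathbf x)_i>0].$$

**Proposition 3.1.** *Let $D\ge1$ be an integer and $R$ a representative. There are integers $c_S$ with sum one, indexed by the subproblems $S\supseteq R$ with $e(S)\le nD\lambda(ND)$, such that*
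$$\varphi(J)=\sum_Sc_S\,\varphi(S)$$
*for every $\varphi$ that is a polynomial of degree at most $D$ in finitely many of the functions $\zeta_{\mathbf x}$.*

*Proof.* Let $U$ range over the $2^n$ subsets of $\{1,\dots,I\}$ that contain all $i>n$. Put
$$V(\mathbf x,U)=\{j:f_j(\mathbf x)<0\}\cup\bigcup_{i\in U}\{j\in J_i:f_j(\mathbf x)=0\}.$$
Let $\mathscr V$ consist of these sets, for $\mathbf x\in X$, together with $\emptyset$. Let $\mathscr V_D$ consist of the unions of $D$ members of $\mathscr V$, with repetitions allowed.

The inequality $F_S(\mathbf x)\ge\mathbf 0$, strict in the rows $U$, holds exactly when the $g_i(\mathbf x)$ satisfy the corresponding inequalities and $S\cap V(\mathbf x,U)=\emptyset$. Substituting $\mathbf 1[t=0]=\mathbf 1[t\ge0]-\mathbf 1[t>0]$ therefore writes $\zeta_{\mathbf x}$ as a linear combination of the functions $S\mapsto\chi_S(V)$ with $V\in\mathscr V$. Since $\chi_S(V)\chi_S(V')=\chi_S(V\cup V')$, the function $\varphi$ is such a combination with $V\in\mathscr V_D$. By Lemma 3.1, it remains to bound the size of a set shattered by $\mathscr V_D$.

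Let $|T|=k\ge n$ and fix $U$. Choose one point $\mathbf x$ for each possible trace $T\cap V(\mathbf x,U)$. Replace $f_j$ by $f_j-\delta$ in the rows $U$, and by $f_j+\delta$ in the other rows. For small $\delta>0$, none of these polynomials vanishes at a chosen point, and the trace is the set of negative ones. Proposition 2.1 shows that $\mathscr V$ has at most
$$2^n\big(4\mathrm e(N-1)k/n\big)^n+1\le\big(23(N-1)k/n\big)^n$$
traces on $T$.

If $\mathscr V_D$ shatters $T$, then $2^k$ is at most the $D$th power of this number. With $t=k/(nD)$ and $M=ND$, this gives
$$2^t/t\le23(N-1)D\le23(M-1). \tag{3.1}$$
On the other hand,
$$\frac{2^{\lambda(M)}}{\lambda(M)}=\frac{128M\log M}{\lambda(M)}>23(M-1).$$
This is checked directly for $M=2,3$, and follows from $\lambda(M)\le5\log M$ for $M\ge4$. Since $2^t/t$ increases for $t\ge2$, (3.1) implies $t<\lambda(M)$. $\square$

Taking $X=\mathbb R^I$ and $D=1$ gives our first theorem.

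**Theorem 3.1.** *For every problem (2.1) and every representative $R$, there are integers $c_S$ with sum one, indexed by the subproblems $S\supseteq R$ with $e(S)\le I\lambda(N)$, such that*
$$\mathbf 1[\mathbf x\in\mathrm{SOL}(J)]=\sum_Sc_S\,\mathbf 1[\mathbf x\in\mathrm{SOL}(S)]\qquad\text{for all }\mathbf x\in\mathbb R^I. \tag{3.2}$$

For the GOTCP-degree, homogeneity saves one dimension.

**Theorem 3.2.** *Suppose that $\widehat{\mathcal A}$ has the $\mathbb R_0$ property, and let $R$ be a representative.*

*(a) There are integers $c_S$ with sum one such that*
$$d(J)=\sum_{S\supseteq R,\ e(S)\le(I-1)\lambda(N)}c_S\,d(S).$$

*(b) Let $\Delta$ be a set of $D\ge1$ integers. If $d(S)\in\Delta$ for all $S\supseteq R$ with $e(S)\le(I-1)D\lambda(ND)$, then $d(J)\in\Delta$.*

*Proof.* Let $\Sigma$ be the boundary of the unit ball of the $1$-norm, and let $X=\{\mathbf x:\sum_ix_i=1\}$. No $F_S$ vanishes on $\Sigma$. We may therefore subtract small positive constants from all the functions $g_i=x_i$ and $f_j$ without changing any degree on that ball.

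Apply Sard's theorem to every subcollection of these functions. It allows us to choose the constants so that

$(\ast)$ at each point of $X$, the functions that vanish have linearly independent differentials on $X$.

From now on we use the perturbed functions. The number $d(S)$ is the degree of the map $F_S/\|F_S\|_2$ from $\Sigma$ to the unit sphere. Let $Z_S$ be the preimage of $(0,\dots,0,1)$ under this map. The inequality $F_S(\mathbf x)\ge\mathbf 0$ now forces $\mathbf x>\mathbf 0$, so
$$Z_S=\{\mathbf x\in X:\zeta_{\mathbf x}(S)=1\},$$
and $\Sigma$ coincides with $X$ near each point of $Z_S$.

At $\mathbf x\in Z_S$, at least one function vanishes in each of the first $I-1$ rows. By $(\ast)$, at most $I-1$ functions of the entire family vanish there. Thus exactly one vanishes in each of these rows, and these functions are determined by $\mathbf x$ alone. Near $\mathbf x$ they are the first $I-1$ components of $F_S$.

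It follows that $\mathbf x$ is isolated in the compact set $Z_S$, and that its local degree $\iota(\mathbf x)=\pm1$ does not depend on $S$. With $Z$ the finite union of all the $Z_S$, we obtain
$$d(S)=\sum_{\mathbf x\in Z}\iota(\mathbf x)\,\zeta_{\mathbf x}(S). \tag{3.3}$$
Part (a) follows from Proposition 3.1 with $\varphi=d$. For part (b), take $\varphi(S)=\prod_{\delta\in\Delta}(d(S)-\delta)$. $\square$

**Corollary 3.1.** *Suppose that $\widehat{\mathcal A}$ has the $\mathbb R_0$ property, and let $R$ be a representative. Assume that the subproblems $S\supseteq R$ with $e(S)\le(I-1)\lambda(N)$ satisfy one of the following conditions:*

*(a) they all have the same nonzero degree;*

*(b) they all have odd degree;*

*(c) each has only the zero solution for some choice of positive constant terms, which may depend on $S$.*

*Then $\widehat{\mathcal A}$ is of type $\mathbb Q$. The problem also remains solvable when arbitrary polynomials of degree less than $N-1$ are added to its constraints.*

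*Proof.* In case (c), each of the relevant maps is the identity near its only zero, so $d(S)=1$. In all three cases, Theorem 3.2(a) gives $d(J)\ne0$.

For lower order terms $p_j$ we argue as in [7]. The solutions for the constraints $f_j+tp_j$, $0\le t\le1$, are uniformly bounded. Otherwise a limit of normalized solutions would be a nonzero solution of the homogeneous problem. Homotopy invariance completes the proof. $\square$

**Remark 3.1.** Condition (c) contains the criterion of [2, Remark 4.3]. Indeed, a positive vector that works for all representatives works for every subproblem. Once subproblems of excess $(I-1)\lambda(N)$ are examined, a common vector is no longer needed.

## 4. Uniqueness and stability results

The next theorem concerns a single instance and has no regularity assumption.

**Theorem 4.1.** *Consider a problem (2.1), a representative $R$, and the subproblems $S\supseteq R$ with $e(S)\le I\lambda(N)$.*

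*(a) If each has exactly $\nu<\infty$ solutions, then (2.1) has exactly $\nu$ solutions. In particular, unique solvability passes to the full problem.*

*(b) If each has a nonempty compact contractible solution set, then (2.1) is solvable.*

*Proof.* For (a), sum (3.2) over $\mathbf x$. For (b), use the Euler characteristic of semialgebraic sets [4, Chapter 4]. It is finitely additive and agrees with the usual Euler characteristic on compact sets. By (3.2), its value on $\mathrm{SOL}(J)$ is $\sum c_S=1$, whereas its value on the empty set is zero. $\square$

**Theorem 4.2.** *Consider a problem (2.1) and a bounded open set $\Omega\subset\mathbb R^I$ whose boundary contains no solution of any representative. Let $R$ be a representative and $\Delta$ a set of $D\ge1$ integers. Suppose that*
$$\deg(F_S,\Omega,\mathbf 0)\in\Delta\qquad\text{whenever }S\supseteq R,\ e(S)\le ID\lambda(ND).$$
*Then $\deg(F_J,\Omega,\mathbf 0)\in\Delta$. If $0\notin\Delta$, every sufficiently small continuous perturbation of the problem on $\overline\Omega$ has a solution in $\Omega$.*

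*Proof.* No $F_S$ vanishes on $\partial\Omega$. Subtract small constants so that $(\ast)$ holds on $X=\mathbb R^I$. At a zero of $F_S$, exactly one function of the entire family then vanishes in each row. Hence the zero is isolated and its index does not depend on $S$.

Thus $\deg(F_S,\Omega,\mathbf 0)$ has the form (3.3), and Proposition 3.1 applies as before with $n=I$. The last assertion follows from the invariance of the degree under small perturbations. $\square$

**Remark 4.1.** For a GOTCP with $0\notin\Delta$, this supplies the degree hypothesis of [2, Theorems 5.1 and 5.3]. The problem is stable if $\Omega$ contains its solution set. It is stable at $\mathbf x_*$ if $\mathbf x_*$ is its only solution in $\Omega$.

## 5. Sharpness

**Definition 5.1.** Let $h(N,I)$ be the least integer $h\ge0$ with the following property. For every $K$, a family of order $N$ and dimension $I$ is of type $\mathbb Q$ whenever it has the $\mathbb R_0$ property and all its subproblems of excess at most $h$ have the same nonzero degree.

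**Theorem 5.1.** *For all $N,I\ge2$,*
$$\max\big\{I-2,\ (I-1)(\log N+\log\log N-10)\big\}\le h(N,I)\le(I-1)(\log N+\log\log N+7).$$
*Moreover, $h(2,I)\le I-1$.*

We prepare the lower bounds with two lemmas. Put $n=I-1$. We specify constraints as polynomials in $\mathbf y\in\mathbb R^n$ and homogenize them to degree $N-1$ with the variable $x_I$. For the resulting homogeneous GOTCP, define
$$H_S(\mathbf y)_i=y_i\wedge\min_{j\in S_i}f_j(\mathbf y,1)\quad(i\le n),\qquad G_S(\mathbf y)=\min_{j\in S_I}f_j(\mathbf y,1),$$
and let $Y_S=\{\mathbf y:H_S(\mathbf y)=\mathbf 0,\ G_S(\mathbf y)\ge0\}$.

**Lemma 5.1.** *Suppose that*

*(i) the first $n$ components of $F_S$ have no common zero $\mathbf x\ne\mathbf 0$ with $x_I=0$;*

*(ii) $Y_S$ is finite and $G_S>0$ on $Y_S$.*

*Then $S$ is of type $\mathbb R_0$ and*
$$d(S)=\sum_{\mathbf y\in Y_S}\operatorname{ind}(H_S,\mathbf y).$$
*If $Y_S=\emptyset$, then $S$ is not of type $\mathbb Q$.*

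*Proof.* By (i), a nonzero homogeneous solution has the form $x_I(\mathbf y,1)$ with $x_I>0$. It satisfies $H_S(\mathbf y)=\mathbf 0$ and $G_S(\mathbf y)=0$, contrary to (ii).

Now take constant terms $-1$ in the last row and $0$ elsewhere. The solutions are exactly the points $x_I(\mathbf y,1)$ with $\mathbf y\in Y_S$ and $x_I=G_S(\mathbf y)^{-1/(N-1)}$. Near such a point, $(\mathbf y,x_I)$ are positively oriented coordinates. In these coordinates, the components of the map have the same signs as those of
$$\big(H_S(\mathbf y),\ x_I-G_S(\mathbf y)^{-1/(N-1)}\big).$$
Its index is therefore $\operatorname{ind}(H_S,\mathbf y)$. $\square$

**Remark 5.1.** Two operations preserve the hypotheses of Lemma 5.1, the number of points of $Y_S$, and their indices. One is multiplying all constraints by a power of $x_1+\dots+x_I$. The other is adding a new $\mathbf y$-variable whose row has that variable as its only constraint. A linear example based on the lemma thus gives examples in every larger order and dimension.

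We next encode constraints by walks. Let $A$ and $B$ be disjoint nonempty finite sets. A *walk* is a sequence $V_0,\dots,V_\ell$ of subsets of $A\cup B$ in which each step *flips*, that is, adds or removes, one element. Call it *admissible* if

- $V_0=\emptyset$, $V_1\subseteq B$, $V_\ell=A$, and $V_s\ne\emptyset$ for $s\ge1$;
- each element of $A$ is flipped at most $N-1$ times, and each element of $B$ at most $N-2$ times.

For $\emptyset\ne\alpha\subseteq A$ and $\beta\subseteq B$ put
$$\omega(\alpha,\beta)=1+\sum_{s=1}^{\ell}\big(\chi_\alpha(V_s)-\chi_\alpha(V_{s-1})\big)\chi_\beta(V_s). \tag{5.1}$$
Only flips in $A$ contribute to this sum, and reversing a step reverses its contribution.

**Lemma 5.2.** *Take $n$ admissible walks on disjoint sets $A_i\cup B_i$, with associated functions $\omega_i$. There is a family of order $N$ and dimension $I$, with rows $A_1,\dots,A_n$ and $B_1\cup\dots\cup B_n$, that has the $\mathbb R_0$ property, is not of type $\mathbb Q$, and satisfies*
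$$d(S)=\prod_{i=1}^n\omega_i(S\cap A_i,S\cap B_i)-1. \tag{5.2}$$

*Proof.* For an element $j$ of one of the ground sets, let $p_j(t)=\prod(s-t)$, where $s$ runs over the steps that flip $j$. On $(s,s+1)$, this polynomial is negative exactly when $j\in V_s$. Use the constraints
$$(1+y_i)^{N-1-\deg p_a}\,p_a(y_i)\quad(a\in A_i),\qquad \Big(2\sum_{k=1}^ny_k-1\Big)p_b(y_i)\quad(b\in B_i).$$
All have degree at most $N-1$. Those indexed by $A_i$ have degree exactly $N-1$, and their leading coefficients are negative because the walk ends at $A_i$. This gives condition (i) of Lemma 5.1.

The map $H_S$ is a product of maps of one variable. Write $\alpha=S\cap A_i$ and $\beta=S\cap B_i$. The zeros of the $i$th factor are $0$, with index one, and the integers $s\ge1$ at which $\chi_\alpha$ changes, with index $\chi_\alpha(V_s)-\chi_\alpha(V_{s-1})$. No $p_b$, $b\in B_i$, vanishes at these points. All $p_b(s)$ with $b\in\beta$ are positive exactly when $\chi_\beta(V_s)=1$.

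The factor $2\sum_k y_k-1$ is positive at every zero of $H_S$ except the origin. At the origin, all constraints of the last row are negative. Thus condition (ii) holds. The product in (5.2) is the signed count of $Y_S$ together with the origin, which proves (5.2).

A point of $Y_J$ would have a coordinate $s\ge1$ at which an element of $A_i$ is flipped and one of $V_{s-1},V_s$ is empty. Admissibility excludes this, so $Y_J=\emptyset$. $\square$

*Proof of Theorem 5.1.* The general upper bound is Corollary 3.1(a).

*The upper bound for $N=2$.* Suppose that all subproblems of excess at most $I-1$ have the same nonzero degree. Use the perturbed affine functions on $X$ from the proof of Theorem 3.2.

We first show that all the $f_j$ are positive at some point of $X$. If not, Helly's theorem gives at most $I$ of them that are nowhere all positive. By $(\ast)$, they are nowhere all nonnegative either. Add one constraint from each row that they miss. The resulting subproblem has excess at most $I-1$ and, by (3.3), degree zero. This is a contradiction.

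Together with $(\ast)$, this shows that every member of $\mathscr V$, including $\emptyset$, is the set of negative constraints at a point of $X$ where none vanishes. Any $I$ affine functions on $X$ satisfy a relation $\sum a_jf_j=c$ with the $a_j$ not all zero and $c\ge0$. Hence they miss some strict sign vector, and $\mathscr V$ shatters no set of size $I$. Lemma 3.1 and (3.3) now show that $d(J)$ equals the common nonzero degree.

*The lower bound $I-2$.* By Remark 5.1 we may take $N=2$. Give row $i\le n$ the single constraint $2\sum_ky_k-y_i-1$. Give the last row the $n$ constraints $1-2ny_i$.

The zeros of $H_S$ correspond to the nonempty sets $P\subseteq\{1,\dots,n\}$: their coordinates equal $1/(2|P|-1)$ on $P$ and vanish elsewhere. They are strictly complementary. The relevant principal matrix has eigenvalues $2|P|-1,-1,\dots,-1$, so the index is $(-1)^{|P|-1}$.

The constraint $1-2ny_i$ is positive at this zero if $i\notin P$ and negative if $i\in P$. Both conditions of Lemma 5.1 hold. If $S$ keeps the last-row constraints indexed by $T$, then
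$$d(S)=\sum_{P\ne\emptyset,\ P\cap T=\emptyset}(-1)^{|P|-1}.$$
This equals one for every proper subproblem. However, $Y_J=\emptyset$ and $e(J)=I-2$.

*The logarithmic lower bound.* Put $L=\log N$. We may assume that $L+\log L>10$, so $L>7$. Let
$$r=\lfloor(L+\log L-6)/2\rfloor .$$
Then $r\ge2$, $r\ge L/8$ and $4^r\le NL/64$. Consequently,
$$6\cdot4^r/r\le3N/4\le N-2. \tag{5.3}$$

Take $|A|=|B|=r$. List their subsets as $C_0,\dots,C_{2^r-1}$ and $C'_0,\dots,C'_{2^r-1}$ according to balanced Gray codes starting at $\emptyset$. In each list, an element is flipped at most $2^r/r+2\le2^{r+1}/r$ times. Identify $C_u\cup C'_v$ with the grid point $(u,v)$.

Form a directed multigraph on this grid. For all even $u,v$, include the cycle
$$(u,v)\to(u,v+1)\to(u+1,v+1)\to(u+1,v)\to(u,v).$$
Also include, in both directions, every grid edge with both ends in $\{1,\dots,2^r-1\}^2$. The graph is connected, and every vertex has equal indegree and outdegree. It therefore has an Euler circuit starting at $(0,0)$. This circuit begins with a flip in $B$ and returns to $(0,0)$ only at its last step, from $(1,0)$.

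In the sum in (5.1), the doubled edges cancel. The displayed cycle contributes
$$\big(\chi_\alpha(C_u)-\chi_\alpha(C_{u+1})\big)\big(\chi_\beta(C'_v)-\chi_\beta(C'_{v+1})\big).$$
Since $|C_u|\equiv u$ and $|C'_v|\equiv v \pmod 2$, the whole circuit contributes
$$\sum_{C\subseteq A\setminus\alpha}(-1)^{|C|}\sum_{C'\subseteq B\setminus\beta}(-1)^{|C'|}=\mathbf 1[\alpha=A,\ \beta=B].$$

Replace the last step by steps that add the remaining elements of $A$ one at a time. This changes the sum by $\chi_\alpha(A)-\chi_\alpha(\emptyset)=-1$. The new walk thus has $\omega(\alpha,\beta)=\mathbf 1[\alpha=A,\beta=B]$.

The circuit uses each grid edge at most three times, so it flips each element at most $6\cdot4^r/r$ times. The replacement adds at most one flip to each element of $A$. By (5.3), the walk is admissible.

Apply Lemma 5.2 to $n$ copies of this walk. Every proper subproblem has degree $-1$, and the family is not of type $\mathbb Q$. Hence
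$$h(N,I)\ge e(J)=2r(I-1)-I\ge(I-1)(2r-2)>(I-1)(L+\log L-10).\qquad\square$$

## 6. The $\mathbb Q$ property

It is natural to ask whether the conditions on the degrees in Corollary 3.1 can be replaced by solvability of the small subproblems. Apart from finitely many pairs $(N,I)$, which we do not decide, the answer is no.

**Theorem 6.1.** *Suppose that $N\ge10$ or $I\ge48$. For every $h$ there is a family of order $N$ and dimension $I$ that has the $\mathbb R_0$ property and is not of type $\mathbb Q$, although every subproblem of excess at most $h$ has nonzero degree and is therefore of type $\mathbb Q$.*

In both constructions, the degree detects the broken links in a long chain of implications between constraints.

*Proof for $N\ge10$.* Let $k\ge3$, and let $A$ and $B$ be the odd and the even elements of $\{1,\dots,k\}$. Write $z_j=\mathbf 1[j\in\alpha\cup\beta]$. Begin a walk with
$$\emptyset\to\{2\}\to\{2,3\}\to\{3\}\to\{3,4\}\to\dots\to\{k\}.$$
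On reaching $\{j+2\}$, for $1\le j\le k-2$, insert a cycle of four steps that alternately flips $j$ and $j+1$, starting with the odd one. This cycle contributes $-z_jz_{j+1}(1-z_{j+2})$ to (5.1).

Return from $\{k\}$ to $\{2\}$ along the displayed path, which cancels the contributions of that path. Continue with $\{2\}\to\{1,2\}\to\{1\}$, and then add the other odd elements one at a time. This last part contributes $z_1z_2-1$.

Odd elements are flipped at most nine times and even elements at most eight times, so the walk is admissible. We have
$$\omega=z_1z_2-\sum_{j=1}^{k-2}z_jz_{j+1}(1-z_{j+2}).$$
This equals one if all $z_j=1$. Otherwise it is at most zero, as one sees by considering the first $j$ with $z_j=0$.

Apply Lemma 5.2 to this walk and $I-2$ copies of the walk $\emptyset\to\{b\}\to\{a,b\}\to\{a\}$, for which $\omega=\mathbf 1[b\in\beta]$. Every proper subproblem has negative degree. The family is not of type $\mathbb Q$, and its excess $k+I-4$ can be arbitrarily large. $\square$

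**Remark 6.1.** In this example, the degrees of the proper subproblems lie in $\{-(k-1),\dots,-1\}$. For fixed $N\ge10$ and $I$, the threshold in Theorem 3.2(b) must therefore grow at least linearly in $D$. The bound proved there is $O(D\log D)$.

The linear case needs a different encoding. Let a finite set $E$ be partitioned into three nonempty *colors* $E_1,E_2,E_3$. Let $\gamma$ be a path in $\mathbb R^E$ and let $T\subseteq E$ meet every color. Put
$$m_i=\max_{j\in T\cap E_i}\gamma_j,\qquad i=1,2,3.$$
A *$T$-crossing* is a parameter value at which $m_1=m_2\ge m_3$.

Call an affinely parametrized segment *regular* if the following conditions hold for every such $T$:

- $m_1\ne m_2$ at both endpoints;
- there are finitely many $T$-crossings;
- at each $T$-crossing, $m_1>m_3$ and $m_1-m_2$ changes sign.

A crossing has sign $+1$ if $m_1-m_2$ passes from negative to positive, and sign $-1$ otherwise.

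**Lemma 6.1.** *Given $p$ regular segments, there is a family of order two and dimension $3p+3$ with the $\mathbb R_0$ property. Three of its rows are indexed by $E_1,E_2,E_3$, and each other row has one constraint. The degree of the subproblem given by $T$ is the total signed number of $T$-crossings of the segments. If there are no $E$-crossings, the family is not of type $\mathbb Q$.*

*Proof.* Let $\mathbf w\in\mathbb R^E$ equal one on $E_3$ and zero elsewhere. A straight path from $\mathbf w$ to an endpoint of a regular segment has no crossing. Indeed, $m_3>m_1$ at $\mathbf w$, and elsewhere on the path $m_1-m_2$ is a positive multiple of its nonzero value at the endpoint.

Join the segments into a path $\gamma(\theta)$, $0\le\theta\le3p$, that starts at $\mathbf w$, returns to $\mathbf w$ after each segment, and is affine between consecutive integers. Continue it for $\theta\ge3p$ with slope zero on $E_1$ and slope one on $E_2\cup E_3$. This creates no crossings. Add a common constant to all coordinates to make them positive. There are affine functions $L_j$ such that
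$$\gamma_j(\theta)=L_j\big(\theta,(\theta-1)_+,\dots,(\theta-3p)_+\big).$$

Take $\mathbf y=(\theta,u_1,\dots,u_{3p},v)$ and assign constraints as follows.

| Row | Constraints |
|---|---|
| row of $u_c$ | $u_c-\theta+c$ |
| row of $v$ | $v-L_j(\theta,\mathbf u)$, $j\in E_1$ |
| row of $\theta$ | $v-L_j(\theta,\mathbf u)$, $j\in E_2$ |
| last row | $v-L_j(\theta,\mathbf u)$, $j\in E_3$ |

When $x_I=0$, the first $I-1$ homogeneous equations give successively $u_c=\theta$, $v=0$ and $\theta\wedge(-\theta)=0$. Thus condition (i) of Lemma 5.1 holds.

The components of $H_S$ in the rows of $u_c$ and $v$ are
$$u_c-(\theta-c)_+,\qquad v-\max\Big\{0,\max_{j\in T\cap E_1}L_j(\theta,\mathbf u)\Big\}.$$
They are triangular in $(\mathbf u,v)$ with unit diagonal, so these variables can be eliminated without changing any index. What remains is the function $\theta\wedge(m_1-m_2)$, with $G_S=m_1-m_3$. Since $G_S<0$ at $\theta=0$, the points of $Y_S$ correspond exactly to the $T$-crossings, and their indices are the signs of the crossings. Lemma 5.1 completes the proof. $\square$

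*Proof of Theorem 6.1 for $I\ge48$.* By Lemma 6.1 and Remark 5.1, it suffices to construct fifteen suitable regular segments.

Let $E$ consist of *letters* $a_\nu,b_\nu,c_\nu$ of colors $1,2,3$, respectively, for $1\le\nu\le k$, together with $3k$ *separators* of color $3$. Consider the following rules for $T$:

- three initial rules: $a_1\in T$, $b_1\in T$ and $c_1\in T$;
- for $\nu<k$ and $j\in\{a_{\nu+1},b_{\nu+1},c_{\nu+1}\}$, the implication $\{a_\nu,b_\nu,c_\nu\}\subseteq T\Rightarrow j\in T$.

We shall make the signed number of $T$-crossings equal to the number of violated rules, with no $E$-crossing at all.

For an initial rule $j\in T$, use a parameter $u\in[-1,1]$. Give colors $1,2,3$ the coordinates $u,-u,-2$, respectively, except that $\gamma_j=2$. This segment is regular. It has one positive crossing if $j\notin T$ and none if $j\in T$.

Divide the implications into six classes according to the parity of $\nu$ and the color of $j$. Within one class, the quadruples $(a,b,c,j)=(a_\nu,b_\nu,c_\nu,j)$ are disjoint. We construct two segments for each class.

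Assign the positions $4,8,12,\dots$ successively to the quadruples and to the remaining individual letters. Put the separators at $6,10,14,\dots$. Let $\ell_t(u)=2tu-t^2$. An individual letter or separator at position $t$ receives the line $\ell_t$. For a quadruple at position $t$, put
$$\gamma_b=\ell_{t-1},\qquad\gamma_a=\ell_{t+1},\qquad\gamma_c=\ell_t-s,\qquad
\gamma_j=\begin{cases}\ell_{t-1}+\eta,&j\in E_1,\\ \ell_{t+1}+\eta,&j\in E_2,\\ \ell_t,&j\in E_3.\end{cases}$$
Here $\eta>0$ is small and $s\in\{0,3/2\}$. Let $u$ range over an interval whose interior contains all intersections of nonparallel lines. A $T$-crossing corresponds to an intersection of two lines of $T$, of colors $1$ and $2$, above which no line of $T$ passes.

For $t'\ne t''$, the intersection of $\ell_{t'}$ and $\ell_{t''}$ has height
$$(t-t')(t-t'') \tag{6.1}$$
above $\ell_t$. For three distinct integer positions this is a nonzero integer. It equals $-1$ only if $\{t',t''\}=\{t-1,t+1\}$. No line of color $3$ is parallel to a line of another color, and parallel lines of colors $1$ and $2$ are distinct. Hence, for small $\eta$, no third line passes through an intersection of colors $1$ and $2$. Both segments are therefore regular.

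By (6.1), changing $s$ from $0$ to $3/2$ moves a line across such an intersection only when the line is $\gamma_c$ and the intersection is that of $\gamma_a$ and $\gamma_b$ in the same quadruple. For $s=3/2$, this intersection is a crossing exactly when $a,b\in T$ and $j\notin T$, and its sign is positive. For $s=0$, one needs in addition that $c\notin T$.

Traverse the segment with $s=3/2$ forward and the segment with $s=0$ backward. All common crossings cancel, and the total is the number of violated implications in the class.

There is no $E$-crossing on either segment. If the two lines come from different quadruples or individual letters, a separator has its position between theirs, and its line passes above their intersection by (6.1). If they come from the same quadruple, they are $\gamma_a$ and $\gamma_b$, and $\gamma_j$ passes above their intersection.

We have used $3+12=15$ segments, so Lemma 6.1 gives a family of dimension $48$ that is not of type $\mathbb Q$. A subproblem of excess less than $3k-3$ omits a letter. An omitted letter with least subscript violates a rule, so the subproblem has positive degree. Choosing $3k-3>h$ completes the proof. $\square$

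## 7. Concluding remarks

Under the $\mathbb R_0$ property, the method of representatives extends to existence theory once about $(I-1)\log_2N$ further constraints are admitted and their effect on the degree is recorded. Theorem 5.1 determines the necessary number up to an additive term $O(I)$. Theorem 6.1 shows, for $N\ge10$ or $I\ge48$, that recording solvability alone does not suffice.

Three questions remain. We have not decided between the two possible values of $h(2,I)$. We have not determined whether solvability of subproblems of bounded excess suffices when $N\le9$ and $I\le47$. Finally, the thresholds in Section 4 are only upper bounds, and we make no claim that they are optimal.
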